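# Sharp Polynomial-Time Minimax Rates for Partial Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work has determined the structure-agnostic minimax rate for the coefficient of a partial linear model, and this rate can be much faster than that of double machine learning (DML). We show that the improvement cannot in general be obtained in polynomial time.

If one-way functions exist, the sharp structure-agnostic rate for polynomial-time estimators is the DML rate $n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi)$, where $a_q$ and $s_q$ are the approximation and stochastic errors of the two learners. This holds for learners that are fully known, run in polynomial time, and satisfy the usual oracle inequality at every sample size.

We then determine the gap in a classical model. Let the outcome nuisance be a single-index function of $d=n^\tau$ Gaussian covariates, with an increasing link of smoothness $\alpha\ge1$. Let the treatment regression be known up to error $a$, and put $\delta=\sqrt{d/n}$. Up to arbitrarily small powers of $n$, the optimal error is
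$$
n^{-1/2}+\delta^{\alpha}\min\{a,\delta\}\quad\text{over all estimators},\qquad
n^{-1/2}+\delta^{\alpha}a\quad\text{in polynomial time}.
$$
The polynomial-time lower bound follows from the worst-case hardness of lattice problems, and the other three bounds are unconditional. With an unrestricted treatment regression, the dimension threshold for root-$n$ estimation is $n^{1-1/(\alpha+1)}$ statistically and $n^{1-1/\alpha}$ computationally.

## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,T,Y)$ from the partial linear model
$$
\begin{aligned}
Y&=\beta T+\mu(X)+\varepsilon_Y, &\qquad \mathbb E[\varepsilon_Y\mid X,T]&=0,\\
T&=\pi(X)+\varepsilon_T, & \mathbb E[\varepsilon_T\mid X]&=0.
\end{aligned}\tag{1}
$$
The target is $\beta$. Each nuisance $q\in\{\mu,\pi\}$ comes with a learner that has approximation error $a_q$ and stochastic error $s_q$. DML (Chernozhukov et al., 2018) fits the two learners and solves an orthogonal estimating equation. Its error is of order
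$$
R_{\rm DML}=n^{-1/2}+(a_\mu+s_\mu)(a_\pi+s_\pi).
$$

Gu (2025) asked whether this is the best use of black-box learners. The upper bound of Gu (2026) and the lower bound of Hu and Simchi-Levi (2026) show that the minimax rate is instead
$$
R_{\rm stat}=n^{-1/2}+a_\mu a_\pi+\min\{a_\pi s_\mu+s_\pi^2,\ a_\mu s_\pi+s_\mu^2\}.
$$
The difference can be large. If $a_\mu=0$, $s_\mu=n^{-1/4}$ and $a_\pi+s_\pi=n^{-0.01}$, then $R_{\rm stat}\asymp n^{-1/2}$ and $R_{\rm DML}\asymp n^{-0.26}$.

Much of the appeal of DML is that it can be run whenever the learners can. The estimator that attains $R_{\rm stat}$ must also solve an adversarial program over all differences of functions in a learner class. This leaves the following question.

> *If both nuisances can be learned in polynomial time, can the target be estimated in polynomial time more accurately than DML guarantees?*

We show that in general it cannot. Theorem 1 states that $R_{\rm DML}$ is the sharp polynomial-time structure-agnostic rate, provided one-way functions exist.

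The classes in Theorem 1 are constructed for the purpose, as is usual for structure-agnostic lower bounds. Our main results, Theorems 2 and 3, find the same obstruction in the partially linear single-index model $\mu(x)=f(v^\top x)$. The covariates are standard Gaussian and the link has slope between $1/2$ and $2$, so the nuisance is easy to learn. Write $\delta=\sqrt{d/n}$, let $\alpha$ be the smoothness of $f$, and let $a$ be the error of a supplied fit of $\pi$. The sharp rates are as follows.

| Estimators | Optimal error | Root-$n$ threshold for unrestricted $\pi$ |
|---|---|---|
| All | $n^{-1/2}+\delta^\alpha(a\wedge\delta)$ | $d=n^{1-1/(\alpha+1)}$ |
| Polynomial time | $n^{-1/2}+\delta^\alpha a$ | $d=n^{1-1/\alpha}$ |

For Lipschitz links, the two rows are $R_{\rm stat}$ and $R_{\rm DML}$ with $(a_\mu,s_\mu,a_\pi,s_\pi)=(0,\delta,a,0)$. For unrestricted $\pi$ and every $\alpha\ge1$, the restriction to polynomial time costs exactly one derivative of the link.

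**Notation.** We write $[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_2$ is the population $L_2$ norm. On $\mathbb R^m$, $\langle g,g'\rangle_m=m^{-1}\sum_i g_ig_i'$, with norm $\|\cdot\|_m$. The symbols $\lesssim$ and $\asymp$ hide constants. We write $U\prec V$ if $|U|\le V\log^Cn$ with probability tending to one, for some constant $C$. All such statements, and all $O_P$ statements, are uniform over the model.

## 2 Literature Review

**Structure-agnostic estimation.** Balakrishnan, Kennedy and Wasserman (2026) and Jin and Syrgkanis (2025) prove that first-order debiasing is optimal when only the total errors of the nuisance fits are known. Gu, Yin, Cai and Fan (2026) and Gu (2026) improve on it by balancing weights against a learner class. Hu and Simchi-Levi (2026) prove that the resulting two-learner rate is sharp. None of these lower bounds restricts computation. The proof of Theorem 1 replaces the orthogonal codes in the testing experiment of Hu and Simchi-Levi by pseudorandom ones. Our exponential-time estimator uses the balancing principle of Gu and coauthors.

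**Single-index models and smooth functionals.** Carroll, Fan, Gijbels and Wand (1997) studied partially linear single-index models in fixed dimension. Our estimators use the Gaussian moment identity for the index (Brillinger, 1983) and kernel-weighted pairwise differences (Ahn and Powell, 1993). They also use Taylor expansions whose powers are estimated on independent samples. That device comes from the theory of smooth functionals (Ibragimov, Nemirovskii and Khas'minskii, 1987; Koltchinskii and Li, 2023). In that theory, $n^{-1/2}+(d/n)^{\alpha/2}$ is a statistical minimax rate (Koltchinskii and Zhilova, 2021). In our problem it is the computational rate, and the statistical rate is faster.

**Computational lower bounds.** Berthet and Rigollet (2013) used an average-case reduction to separate statistical and computational rates in sparse PCA. Closer to our subject, computational barriers have been studied for testing linear functionals in sparse regression (Xie and Huang, 2026) and for estimation with missing data (Verchand, Pensia, Haque and Kuditipudi, 2026).

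We reduce from the continuous learning-with-errors problem of Bruna, Regev, Song and Tang (2021). It is known to imply hardness of learning periodic neurons (Song, Zadik and Bruna, 2021) and hardness of agnostic learning (Diakonikolas, Kane and Ren, 2023). In those results prediction is hard. Here the outcome model is well specified and prediction is easy. Our reduction splits Gaussian noise in the manner of Brakerski and Döttling (2020). The idea of placing an encoded key inside a function class, used for Theorem 1, is due to Decatur, Goldreich and Ron (1999).

## 3 Model Setup and Polynomial-Time Minimax Rates

**Estimators.** Polynomial-time algorithms may be randomized and may use advice of polynomial length. In particular, an estimator may be tailored to the learner classes. Real inputs are read to polynomially many bits. Our reductions are written in real arithmetic, and performing them with enough additional bits changes the rounded data with probability $o(1)$.

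An estimator *has error at least* $r_n$ on a model if
$$
\sup_P P\big(|\widehat\beta-\beta|\ge r_n\big)\ge 1/3\quad\text{for all large }n.
$$
Its worst-case mean-squared error is then at least $r_n^2/3$.

**Efficient black-box learners.** The *bounded model* is that of Hu and Simchi-Levi (2026). The covariate is uniform on a cube, all of $|\beta|,|\mu|,|\pi|,|\varepsilon_T|,|\varepsilon_Y|$ are at most $3$, and $\operatorname{Var}(T\mid X)\ge1/3$.

An *efficient learner with budget $s$* is a sequence of classes $\mathcal G=\mathcal G_n$ of functions bounded by $3$ that has three properties.

1. Members of $\mathcal G$ have descriptions of polynomial length and can be evaluated in polynomial time.
2. With independent random signs $\xi_i$, for every $t\ge s$,
$$
\mathbb E\sup_{g\in\mathcal G-\mathcal G,\ \|g\|_2\le t}\ \frac1n\sum_{i=1}^n\xi_ig(X_i)\le ts .
$$
3. There is an algorithm that takes any number $m$ of independent pairs $(X,Z)$, with $X$ uniform and $|Z|\le M$, and returns $\widehat g\in\mathcal G$ in time polynomial in $(m,n)$. For every regression function $q=\mathbb E[Z\mid X]$,
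$$
\mathbb E\|\widehat g-q\|_2^2\le C_M\Big\{\inf_{g\in\mathcal G}\|g-q\|_2^2+\frac{ns^2}{m}\Big\}.\tag{2}
$$

Property 2 is the existing definition of the stochastic budget. Inequality (2) is the guarantee of least squares over a class of log-cardinality $ns^2$. We require it for every $m$, so the term involving $s$ vanishes with more data and cannot conceal a fixed bias.

Given two such learners, the model consists of all bounded laws (1) with $\inf_{g\in\mathcal G_q}\|g-q\|_2\le a_q$ for $q\in\{\mu,\pi\}$.

**The single-index model.** Fix $\alpha\ge1$ and $\tau\in(0,1)$, and put
$$
d=\lceil n^\tau\rceil,\qquad \delta=\sqrt{d/n},\qquad k_\alpha=\lceil\alpha\rceil-1 .
$$
Let $\mathcal F_\alpha$ consist of the links $f:\mathbb R\to\mathbb R$ such that:

- $|f(0)|\le1$, and all difference quotients of $f$ lie in $[1/2,2]$;
- the derivatives of orders $1,\dots,k_\alpha$ are bounded by $2$;
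- $f^{(k_\alpha)}$ is $(\alpha-k_\alpha)$-Hölder with constant $2$.

Let $\pi_0:\mathbb R^d\to[-1,1]$ be a supplied function that can be evaluated in polynomial time, and let $a=a_n\in[0,1]$. The model $\mathcal S(\alpha,d,a)$ consists of the laws (1) with
$$
X\sim N(0,I_d),\qquad \mu(x)=f(v^\top x),\quad f\in\mathcal F_\alpha,\quad \|v\|=1,\qquad \|\pi-\pi_0\|_2\le a,
$$
$$
|\beta|\le1,\qquad |T|\le1,\qquad \operatorname{Var}(T\mid X)\ge1/3,\qquad \mathbb E[\varepsilon_Y^2\mid X,T]\le2 .
$$
The choice $\pi_0=0$, $a=1$ imposes no structure on $\pi$. Since $\mu$ is unbounded, this is not a submodel of the bounded model, and we prove all bounds for it directly.

**Hardness assumptions.** Theorem 1 assumes that one-way functions exist. Pseudorandom functions then exist as well (Goldreich, Goldwasser and Micali, 1986; Håstad, Impagliazzo, Levin and Luby, 1999). These are efficiently computable maps $F_k:\{0,1\}^\lambda\to\{\pm1\}$, indexed by keys $k\in\{0,1\}^\lambda$. For a uniform key, every polynomial-time algorithm with query access has vanishing advantage in distinguishing $F_k$ from a uniformly random function.

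For the single-index model we use continuous learning with errors.

**Assumption CLWE.** *Fix any $\kappa>0$. Let $v$ be uniform on the unit sphere of $\mathbb R^\ell$, and let $x_i\sim N(0,I_\ell)$ and $e_i\sim N(0,\ell^{-2\kappa})$ be independent. Given polynomially many pairs $(x_i,z_i)$, every polynomial-time algorithm has advantage $o(1)$ in distinguishing*
$$
z_i=\ell\,v^\top x_i+e_i \pmod 1
$$
*from independent $z_i$ that are uniform on $[0,1)$.*

Bruna et al. (2021) derive this from the worst-case quantum hardness of approximating shortest-vector problems within polynomial factors. Gupte, Vafa and Vaikuntanathan (2022) give a classical reduction from ordinary learning with errors to its continuous version.

## 4 The Sharp Polynomial-Time Minimax Rates

We begin with the structure-agnostic problem.

**Theorem 1 (DML is optimal in polynomial time).** *Fix $\eta>0$. In the bounded model, let all four budgets be at most $1/\log n$, and let $s_\mu,s_\pi\ge n^{-1/2+\eta}$.*

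*(a) For any efficient learners with these budgets, DML can be run in polynomial time with error $O_P(R_{\rm DML})$.*

*(b) Suppose that one-way functions exist. Then there are efficient learners with these budgets for which every polynomial-time estimator has error at least $cR_{\rm DML}$, where $c>0$ is universal.*

The rate $R_{\rm stat}$ is attainable for the same learners when running time is unrestricted (Gu, 2026). The next two theorems concern the single-index model.

**Theorem 2 (Lower bounds).** *Fix $\alpha\ge1$, $\tau\in(0,1)$ and $\eta>0$, and take $\pi_0=0$. There is $c>0$ such that the following hold on $\mathcal S(\alpha,d,a)$.*

*(a) Every estimator has error at least $c\{n^{-1/2}+n^{-\eta}\delta^\alpha(a\wedge\delta)\}$.*

*(b) Under Assumption CLWE, every polynomial-time estimator has error at least $c\{n^{-1/2}+n^{-\eta}\delta^\alpha a\}$.*

**Interpretation and distinction from prior lower bounds.** The trend in the link reveals the index to accuracy $\delta$. An $\alpha$-smooth link can also carry a ripple whose wavelength is slightly below $\delta$ and whose amplitude is about $\delta^\alpha$. The estimated index is too coarse to give the phase of this ripple. If $\pi$ carries the same ripple with amplitude $\rho$, the phase acts like an unmeasured confounder and shifts the apparent coefficient by about $\delta^\alpha\rho$.

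When $\rho\ll\delta$, the data do not determine the phase, which gives part (a). When $\rho\gg\delta$, they do determine it, but detecting it is as hard as a lattice problem. This gives part (b). Prior structure-agnostic bounds compare data distributions that are close in total variation, whereas the two distributions in part (b) can be almost disjoint.

The difficulty in the reduction is that $Y$ depends strongly on an index that the reduction does not know. We place the secret entirely within the estimation error of that index. The trend can then be simulated exactly.

All our hard laws have a binary treatment with strict overlap and a constant effect. The lower bounds therefore also apply to the average treatment effect in any model that contains these laws.

**Theorem 3 (Upper bounds).** *Fix $\alpha\ge1$, $\tau\in(0,1)$ and $\eta>0$. On $\mathcal S(\alpha,d,a)$ there are estimators, not depending on $a$, with the following guarantees.*

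*(a) With unrestricted running time, $\widehat\beta-\beta=O_P\big(n^{-1/2}+n^{\eta}\delta^\alpha(a\wedge\delta)\big)$.*

*(b) In polynomial time, $\widehat\beta-\beta=O_P\big(n^{-1/2}+n^{\eta}\delta^\alpha a\big)$.*

The two estimators differ only in the constraints placed on a vector of weights. The first uses exponentially many constraints and the second uses two.

**Corollary 4.** *Take $\pi_0=0$ and $a=1$.*

*(a) Root-$n$ estimation of $\beta$ is possible if $\tau<1-1/(\alpha+1)$ and impossible if $\tau>1-1/(\alpha+1)$.*

*(b) In polynomial time it is possible if $\tau<1-1/\alpha$. Under Assumption CLWE it is impossible if $\tau>1-1/\alpha$.*

*(c) For $\tau\ge1/3$, the minimax $L_2$ rate for estimating $\mu$ is $\delta$ up to logarithmic factors, and it is attained in polynomial time.*

For example, take a Lipschitz link and $d=n^{0.4}$. The nuisance is learned efficiently at its optimal rate $n^{-0.3}$, up to logarithms, and the minimax rate for $\beta$ is $n^{-1/2}$. Yet under Assumption CLWE, no polynomial-time estimator of this one coefficient improves on the exponent $0.3$. For links with two derivatives, the thresholds are $d=n^{2/3}$ and $d=n^{1/2}$.

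## 5 Discussion

Whether DML is optimal for black-box learners depends on the available computation. With unlimited computation, stochastic error in a nuisance fit is less harmful than approximation error. In polynomial time the two are equally harmful in the worst case. A tractable improvement on DML must therefore use something beyond a prediction guarantee such as (2). Smoothness of the link is one such property, and Theorems 2 and 3 quantify its value.

Several questions remain. The single-index bounds match in the exponent, so they do not settle the boundary cases of Corollary 4. Our upper bounds use the Gaussian design, and other covariate laws would need a different construction. The hard links depend on $n$, and we do not know a comparable reduction for one fixed link such as the ReLU. More broadly, one would like to characterize the efficiently learnable classes for which $R_{\rm stat}$ is attainable in polynomial time.

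## A Omitted Proofs in Section 4

All lower bounds use the following observation. Consider two priors on the model, one with $\beta=0$ and one with $\beta=\Delta$. If the test $\mathbf 1\{\widehat\beta\ge\Delta/2\}$ has advantage at most $1/10+o(1)$ between the two data distributions, then $\widehat\beta$ has error at least $\Delta/2$.

The term $n^{-1/2}$ follows by taking $T$ to be an independent random sign, keeping $\mu$ fixed, and moving $\beta$ by a small multiple of $n^{-1/2}$. It therefore suffices to prove the second term of each lower bound.

### Proof of Theorem 1

**Part (a).** Split the sample into three folds. On the first, fit $\widehat\pi$, and apply the outcome learner to $Y-bT$ for every $b$ in a grid of $[-3,3]$ with spacing $n^{-1/2}$. By (2), the grid point nearest to $\beta$ gives a fit within $O_P(a_\mu+s_\mu)$ of $\mu$.

Select a pair $(\widehat b,\widehat\mu)$ by least squares on the second fold. The oracle inequality for finitely many bounded candidates gives
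$$
\|(\widehat b-\beta)T+\widehat\mu-\mu\|_2=O_P\big(a_\mu+s_\mu+\sqrt{\log n/n}\big)=O_P(a_\mu+s_\mu).
$$
Since $\operatorname{Var}(T\mid X)\ge1/3$, the same bound holds for $|\widehat b-\beta|$, and hence for $\|\widehat\mu-\mu\|_2$.

On the third fold, compute
$$
\widehat\beta=\frac{\sum_i(T_i-\widehat\pi(X_i))(Y_i-\widehat\mu(X_i))}{\sum_i(T_i-\widehat\pi(X_i))T_i}.
$$
The averaged denominator is at least $1/3-o_P(1)$. The error is therefore $O_P(n^{-1/2}+\|\widehat\mu-\mu\|_2\|\widehat\pi-\pi\|_2)$.

**Part (b): the classes.** Let $F_k$ be a pseudorandom function with key length $\lambda=\lceil n^\eta\rceil$. Take a binary code for $k$ of length $N=O(\lambda)$ that corrects a fixed fraction of errors in polynomial time (Spielman, 1996). By padding, we may take $N$ to be a power of two. Let $C(k)\in\{\pm1\}^{2N}$ be the codeword followed by $N$ ones.

From disjoint blocks of binary digits of $X$, read independent uniform variables $t\in[2N]$, $y\in\{0,1\}^\lambda$ and $\omega\in\{\pm1\}$. Treat each nuisance $q$ according to its budgets.

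*Case $a_q\ge s_q$.* Set $\mathcal G_q=\{0\}$, $r_q=a_q$ and $g^q=r_q\,\omega F_k(y)$. The class is trivially an efficient learner, and $g^q$ lies within distance $a_q$ of it.

*Case $a_q<s_q$.* Let $L_q$ be a power of two in $(c_1ns_q^2/2,\ c_1ns_q^2]$, where $c_1$ is a small universal constant, and put $r_q=\sqrt{L_q/n}/20$. Read $i,j\in[L_q]$ from further digits of $X$, using different digits for the two nuisances. Define
$$
g^q_{\theta,k}(X)=r_q\{\theta_i\theta_jC_t(k)+\omega F_k(y)\},\qquad
\mathcal G_q=\{0\}\cup\big\{g^q_{\theta,k}:\theta\in\{\pm1\}^{L_q},\ k\in\{0,1\}^\lambda\big\}.\tag{3}
$$

In both cases $r_q\asymp a_q+s_q$.

**Lemma 5.** *The class in (3) is an efficient learner with budget $s_q$.*

**Part (b): the test.** Draw $k,\theta^\mu,\theta^\pi$ independently and uniformly. Given $X$, let $Y$ and $T$ be independent signs with means $g^\mu(X)$ and $g^\pi(X)$. This defines a prior on the model with $\beta=0$.

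First delete the terms $r_q\theta_i\theta_jC_t(k)$ from the means. We bound the effect by the second-moment calculation for spiked matrices (Perry et al., 2018). Fix $k$, and take likelihood ratios with respect to the law after deletion. For two draws $\theta,\theta'$, put $o_q=\langle\theta^q,\theta'^q\rangle/L_q$. The inner product of the two one-observation likelihood ratios is
$$
\prod_q\Big(1+\frac{r_q^2o_q^2}{1-r_q^2}\Big),
$$
where the product runs over the nuisances of the form (3). The variable $\sqrt{L_q}\,o_q$ is sub-Gaussian with variance proxy one. For $n$ observations,
$$
1+\chi^2\le\prod_q\mathbb E\,e^{2nr_q^2o_q^2}\le\prod_q(1-4nr_q^2/L_q)^{-1/2}\le\frac1{0.99}.
$$
The deletion thus changes the data distribution by less than $1/10$ in total variation.

After the deletion, the data can be generated from $n$ queries to $F_k$. Replacing $F_k$ by a random function changes the acceptance probability of any polynomial-time test by $o(1)$.

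The $n$ values of $y$ are distinct with probability $1-o(1)$. In that case the values $\omega F(y)$ are independent uniform signs, independent of the covariates. Then $T$ is a uniform sign and $\mathbb E[Y\mid X,T]=r_\mu r_\pi T$. This law belongs to the model, with $\mu=\pi=0$ and $\beta=r_\mu r_\pi$. The testing observation completes the proof. ∎

### Proof of Theorem 2

Choose $0<\eta'<\min\{\tau,\eta/\alpha\}$ and $0\le\rho\le a/2$. Put
$$
\ell=\lceil n^{\eta'}\rceil,\qquad \Gamma=\sqrt{160}\,\ell/\delta,\qquad A=(7\Gamma)^{-\alpha}/4 .
$$
Let $\zeta\sim N(0,4\ell^2I_d/d)$ and $X_i\sim N(0,I_d)$ be independent. We consider two laws for *phases* $Z_1,\dots,Z_n$. Under the *planted* law, $Z_i=\zeta^\top X_i\bmod1$. Under the *null* law, the $Z_i$ are uniform and independent of each other and of $(\zeta,X_1,\dots,X_n)$.

**The simulation.** The following procedure turns the pairs $(X_i,Z_i)$ into regression data without using $\zeta$. Let $\mathbf X$ be the $n\times d$ design matrix, and put $\sigma^2=1/(40n)$ and $\nu=1+d\sigma^2$.

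1. Draw $u\sim N(0,I_d/d)$, and set $\phi_i=Z_i+\Gamma u^\top X_i\bmod1$.
2. Independently draw a sign $T_i$ with mean $\rho\cos(2\pi\phi_i)$ and a variable $W_i\sim N(A\cos(2\pi\phi_i),1/2)$.
3. Draw $\xi\sim N(0,I_n)$, and set
$$
Y=W+\nu\mathbf Xu+\big(\tfrac12I_n-\nu\sigma^2\mathbf X\mathbf X^\top\big)^{1/2}\xi .
$$

The square root exists when $\|\mathbf X\|\le3\sqrt n$, an event of probability $1-o(1)$. Off this event, set $Y=0$.

**Lemma 6.** *Up to total variation $o(1)$, the simulated data are an i.i.d. sample from a law drawn from a prior on $\mathcal S(\alpha,d,a)$. The prior has $\beta=0$ for planted phases and $\beta=A\rho/2$ for null phases.*

The separation satisfies $A\rho/2\gtrsim n^{-\eta}\delta^\alpha\rho$.

**Part (a).** Take $\rho=c_2(a\wedge\delta)$ in the next lemma.

**Lemma 7.** *There is a universal $c_2\in(0,1/2]$ such that, for $\rho\le c_2\delta$, the two simulated data distributions are at total variation distance $o(1)$.*

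**Part (b).** Take $\rho=a/2$. Start from $n$ pairs $(x_i,z_i)$ as in Assumption CLWE, with $\kappa=3/\eta'$. The noise $e_i$ then has standard deviation at most $n^{-3}$, and $n$ is polynomial in $\ell$.

Draw $R$ from the law of $\|\zeta\|$. With probability $1-o(1)$ we have $R\ge\ell$. Extend each $x_i$ to $\widetilde x_i\in\mathbb R^d$ by independent standard normal coordinates. Draw a uniformly random orthogonal matrix $O$, and set
$$
X_i=O\widetilde x_i,\qquad Z_i=z_i+\sqrt{R^2-\ell^2}\;\widetilde x_{i,\ell+1}\pmod 1 .
$$
Uniform $z_i$ produce null phases. In the other case,
$$
Z_i=\zeta^\top X_i+e_i\pmod 1,\qquad \zeta=O\big(\ell v,\sqrt{R^2-\ell^2},0,\dots,0\big).
$$
This vector has norm $R$ and a uniform direction, and it is independent of the $X_i$. It therefore has the required Gaussian law, up to the event $R<\ell$.

The law of $(T_i,W_i)$ is Lipschitz in $\phi_i$ for total variation. Removing the $e_i$ thus changes the simulated data distribution by $O(n^{-2})$.

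The whole transformation takes polynomial time. By Assumption CLWE, every polynomial-time test has advantage $o(1)$ between the two priors of Lemma 6. ∎

### Proof of Theorem 3

We use a bounded number of independent folds, each of size $m\asymp n$.

**The index.** By Stein's identity, $w:=\mathbb E[X\mu(X)]=\mathbb E[f'(v^\top X)]\,v$, so $\|w\|\in[1/2,2]$. Rescale the link so that $\mu(x)=f(w^\top x)$. This changes its smoothness bounds only by constants. Put $c_Y=\mathbb E[XY]$ and $c_T=\mathbb E[XT]$, both of bounded norm. For $|b|\le1$, define
$$
w_b:=\mathbb E[X(Y-bT)]=c_Y-bc_T=w-(b-\beta)c_T .
$$
The sample means over a fold that estimate $c_Y$, $c_T$ and $w_b$ are unbiased, with covariance at most $CI_d/n$. Their errors have norm $O_P(\delta)$.

**A preliminary estimator.** Compute $\widehat c_Y$ and $\widehat c_T$ on one fold. Partition the plane into squares of side $\delta$, and assign $x$ to the *cell* that contains $(\widehat c_Y^\top x,\widehat c_T^\top x)$. On any other fold, let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto the vectors that are constant on cells.

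Gaussian tail bounds give two facts. First, within every cell, $c_T^\top X_i$ and all $w_b^\top X_i$ vary by $\prec\delta$. Second, the number of occupied cells is $\prec\delta^{-2}=n/d$. Hence
$$
\|(I-\Pi)\mu\|_m\prec\delta,\qquad \|\Pi\varepsilon_T\|_m\prec d^{-1/2}.\tag{4}
$$

On a second fold, let $b_0$ be $\langle(I-\Pi)T,Y\rangle_m/\|(I-\Pi)T\|_m^2$, clipped to $[-1,1]$. Expanding $T=\pi+\varepsilon_T$ and using (4) shows that the denominator is at least $1/3-o_P(1)$. The outcome noise contributes $O_P(n^{-1/2})$ to the numerator. By (4),
$$
|b_0-\beta|\prec\delta.\tag{5}
$$

**One refinement step.** Fix $0<\gamma<\min\{\eta/\alpha,(1-\tau)/4\}$. If $\tau<1/2$, also require $\gamma<(1-2\tau)/4$. Put $h=n^\gamma\delta$ and $L=\lceil1/\gamma\rceil$.

Let $K$ be a piecewise polynomial kernel of class $C^{L+1}$, supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Write $K_h=h^{-1}K(\cdot/h)$.

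Suppose that earlier folds have produced $b\in[-1,1]$ with $e:=b-\beta\prec\delta$. On $L+1$ new folds, compute the sample means $u_0,\dots,u_L$ of $X(Y-bT)$. Define
$$
\widehat K(y)=\sum_{l=0}^L\frac{K_h^{(l)}(u_0^\top y)}{l!}\prod_{k=1}^l(u_k-u_0)^\top y .
$$
Averaging over $u_1,\dots,u_L$ turns this into a Taylor polynomial for $K_h(w_b^\top y)$.

Take one more new fold, indexed by $[m]$. Let $\widehat p_i$ be the $N(0,\|u_0\|^2)$ density at $u_0^\top X_i$. Let $g\in\mathbb R^m$ be the Euclidean projection of $(T_i-\pi_0(X_i))_i$ onto
$$
\mathcal C=\big\{g:\ \|\Pi g\|_m\le d^{-1/3},\ \ \langle g,T\widehat p\rangle_m\ge1/25\big\}.
$$
The update is
$$
b'=b+\frac{S}{\langle g,T\widehat p\rangle_m},\qquad
S=\frac1{m^2}\sum_{i,j}g_i\,\widehat K(X_i-X_j)\big\{Y_i-Y_j-b(T_i-T_j)\big\},
$$
clipped to $[-1,1]$. If the constraint set is empty, keep $b$. The projection is a convex quadratic program, so the step takes polynomial time.

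With probability tending to one, $\varepsilon_T\in\mathcal C$. The first constraint holds by (4). The second holds because
$$
\langle\varepsilon_T,T\widehat p\rangle_m\ge\frac{1}{6\sqrt\pi\,\|u_0\|}-o_P(1),\qquad \|u_0\|\le2+o_P(1).
$$
Projections are nonexpansive, so $\|g-\varepsilon_T\|_m\le\|\pi-\pi_0\|_m=O_P(a)$. In particular $\|g\|_m=O_P(1)$. If $D$ is a function of $x$ determined by earlier folds, with $\|D\|_m=O_P(1)$, then
$$
\langle g,D\rangle_m=\langle\varepsilon_T,D\rangle_m+\langle g-\varepsilon_T,D\rangle_m=O_P\big(n^{-1/2}+a\|D\|_m\big).\tag{6}
$$

Write $z=w_b^\top x$. Let $p$ be the $N(0,\|w_b\|^2)$ density, and put $p_h=K_h*p$.

**Lemma 8.** *Let $g$ be any function of the folds used before this step, of $u_0$, and of $(X_i,T_i)_{i\le m}$, with $\|g\|_m=O_P(1)$. Then*
$$
S=-e\langle g,Tp_h(z)\rangle_m+\langle g,D_0+D_1\rangle_m+O_P(n^{-1/2}),
$$
*where*
$$
D_0(x)=f(z)p_h(z)-\{K_h*(fp)\}(z),\qquad
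D_1(x)=\psi(z)+p_h(z)\{f(z+e\,c_T^\top x)-f(z)\}.
$$
*The function $\psi$ depends only on $b$ and the true law. Uniformly in their arguments, $|D_0|\lesssim h^\alpha$, $|\psi|\lesssim|e|$ and $|\psi'|\lesssim|e|/h$.*

The function $p_h$ is bounded and Lipschitz. We also have $\max_i|p_h(w_b^\top X_i)-\widehat p_i|\prec h$ and $\|D_1\|_m\prec|e|$. For some $c>0$ it follows that
$$
|b'-\beta|\lesssim|\langle g,D_0\rangle_m|+|\langle g,D_1\rangle_m|+n^{-c}|e|+O_P(n^{-1/2}).\tag{7}
$$

**Part (b).** By (6), the first term of (7) is $O_P(n^{-1/2}+ah^\alpha)$. If $\alpha=1$, then (6) gives the same bound for the second term, since $\|D_1\|_m\prec\delta$.

If $\alpha>1$, put $\alpha'=\min\{\alpha-1,1\}$. Then
$$
D_1(x)=\psi(z)+e\,p_h(z)f'(z)\,c_T^\top x+O\big(|e\,c_T^\top x|^{1+\alpha'}\big).
$$
Within a cell, $D_1$ therefore varies by $\prec|e|(\delta/h+\delta^{\alpha'})$. Consequently,
$$
|\langle g,D_1\rangle_m|\le\|\Pi g\|_m\|D_1\|_m+\|g\|_m\|(I-\Pi)D_1\|_m\prec|e|\big(d^{-1/3}+n^{-\gamma}+\delta^{\alpha'}\big).
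$$

In both cases there is $c=c(\alpha,\tau,\gamma)>0$ such that
$$
|b'-\beta|\le n^{-c}|b-\beta|+O_P(n^{-1/2}+ah^\alpha).\tag{8}
$$
Start from $b_0$ and iterate on new folds. To maintain the hypothesis $e\prec\delta$, also clip every iterate to $b_0\pm\delta\log^Cn$, with $C$ large enough that this interval contains $\beta$ with probability tending to one. Such a $C$ exists by (5), and on that event clipping does not increase the error.

After $\lceil1/c\rceil$ steps, the error is $O_P(n^{-1/2}+ah^\alpha)$. Since $h^\alpha\le n^\eta\delta^\alpha$, part (b) follows.

**Part (a).** We add constraints to $\mathcal C$. Let $\mathcal H$ be the set of vectors with entries
$$
F_1(v_1^\top X_i)+F_2(v_1^\top X_i)F_3(v_2^\top X_i),\qquad i\in[m].
$$
Here $\|v_k\|\le3$ and $\max_i|v_k^\top X_i|\le\log n$. For each $F_k$, both $|F_k(0)|$ and the Lipschitz constant on $[-\log n,\log n]$ are at most $\log^2n$. Since $z+e\,c_T^\top x=w^\top x$, Lemma 8 shows that $D_0,D_1\in\mathcal H$ with probability tending to one.

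Discretizing the two directions and the three Lipschitz functions gives an $n^{-1/2}$-net $\mathcal N$ of $\mathcal H$ in the maximum norm. It depends only on the covariates, and $\log|\mathcal N|\prec d+\sqrt n$. Add the constraints
$$
|\langle g,\varphi\rangle_m|\le\Lambda\|\varphi\|_m\quad(\varphi\in\mathcal N),\qquad
\Lambda=\sqrt{2\log(n|\mathcal N|)/m}\prec\delta+n^{-1/4}.
$$
By Hoeffding's inequality, $\varepsilon_T$ satisfies all of them with probability at least $1-2/n$. The constraint set remains convex, so (6) and (7) still hold. In addition,
$$
|\langle g,D_k\rangle_m|\le\Lambda\|D_k\|_m+O_P(n^{-1/2}),\qquad k=0,1.
$$

For every $\alpha\ge1$, we obtain (8) with $a\wedge\Lambda$ in place of $a$. If $\tau\ge1/2$, then $\Lambda\prec\delta$. If $\tau<1/2$, the choice of $\gamma$ gives $\Lambda h^\alpha=o_P(n^{-1/2})$. Iterating as before proves part (a). ∎

### Proof of Corollary 4

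Parts (a) and (b) follow from Theorems 2 and 3, since $\delta\asymp n^{-(1-\tau)/2}$.

For (c), let $u$ be the mean of $X(Y-b_0T)$ on a new fold. By (5), $\|u-w\|\prec\delta$. On $[-\log n,\log n]$, the regression of $Y-b_0T$ on $u^\top X$ is then uniformly within $\prec\delta$ of the Lipschitz function $f$, and the conditional variance is bounded.

Fit a histogram regression with bin width $\delta$ on this interval, using another fold, and set it to zero outside. The usual bias–variance bound gives squared error $\prec\delta^2+(n\delta)^{-1}$. This is of order $\delta^2$ when $\tau\ge1/3$.

Conversely, the model contains Gaussian linear regression with coefficients in a $d$-dimensional ball of radius $1/2$. The minimax $L_2$ error in that problem is of order $\delta$. ∎

## B Omitted Proofs in Appendix A

### Proof of Lemma 5

Drop the index $q$. Property 1 is clear. Since $\log|\mathcal G|\le2L$ for large $n$, Bernstein's maximal inequality bounds the expectation in Property 2 by $C(t\sqrt{L/n}+L/n)$. For $t\ge s$ and small $c_1$, this is at most $ts$.

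We turn to (2). If $m<n$, return zero. This suffices because all members of $\mathcal G$ have norm $O(s)$.

Now let $m\ge n$. Then $m\ge L\log^2L$, because $s\le1/\log n$. We use three subsamples and, at the cost of a constant, write $m$ for the size of each. Fix any $g=g_{\theta,k}$, let $q$ now denote the regression function, and put
$$
\Delta^2=\|q-g\|_2^2+L/m .
$$

*Step 1: estimating $\theta$.* Let $\widehat Q$ be the sum of $(2L^2/m)\,Z\,\mathbf 1\{t>N\}\,E_{ij}$ over the first subsample, where the $E_{ij}$ are the matrix units. The sign $\omega$ averages out, and $C_t=1$ for $t>N$. Bounding the spectral norm by the Frobenius norm gives
$$
\|\mathbb E\widehat Q-r\theta\theta^\top\|\le\sqrt2\,L\|q-g\|_2 .
$$

For the fluctuation we use the bound of Bandeira and van Handel (2016). If an $L\times L$ matrix $G$ has independent $N(0,b_{ij}^2)$ entries, their bound and Gaussian concentration give
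$$
\mathbb E\|G\|^2\lesssim\max_i\sum_jb_{ij}^2+\max_j\sum_ib_{ij}^2+\log L\,\max_{i,j}b_{ij}^2 .
$$
Symmetrize $\widehat Q-\mathbb E\widehat Q$ with Gaussian multipliers and condition on the sample. The largest row or column count has mean $O(m/L+\log L)$. The largest entry count has mean $O(m/L^2+\log L)$. Therefore
$$
\mathbb E\|\widehat Q-\mathbb E\widehat Q\|^2\lesssim(L^2/m)^2(m/L)=L^3/m .
$$

Let $\widehat v$ be a leading left singular vector of $\widehat Q$, and put $\widehat\theta=\operatorname{sign}(\widehat v)$. Rank-one perturbation gives
$$
\min_\pm\|\widehat v\pm\theta/\sqrt L\|\lesssim\|\widehat Q-r\theta\theta^\top\|/(rL).
$$
Each wrong sign contributes at least $1/L$ to the square of the left side. Hence
$$
r^2\,\mathbb E\|\widehat\theta_i\widehat\theta_j-\theta_i\theta_j\|_2^2\lesssim\Delta^2 .
$$

*Step 2: decoding $k$.* On the second subsample, let $\widehat c_l$ be the sum of $(2N/m)\,Z\,\widehat\theta_i\widehat\theta_j\mathbf 1\{t=l\}$. By Step 1,
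$$
\mathbb E\,\frac1N\sum_{l\le N}\{\widehat c_l-rC_l(k)\}^2\lesssim\Delta^2+N/m\lesssim\Delta^2 .
$$
Decode the signs of the $\widehat c_l$ to a key $\widehat k$. A decoding error requires a fixed fraction of wrong signs, so Markov's inequality gives $P(\widehat k\ne k)\lesssim\Delta^2/r^2$.

The class has diameter at most $4r$. Thus $\widetilde g=g_{\widehat\theta,\widehat k}$ satisfies $\mathbb E\|\widetilde g-g\|_2^2\lesssim\Delta^2$.

*Step 3: comparing with zero.* We have $\|\widetilde g\|_2=\sqrt2\,r$. On the third subsample, estimate the coordinate of $q$ along $\widetilde g/\|\widetilde g\|_2$ by a sample mean, whose variance is $O(1/m)$. Return whichever of $0$ and $\widetilde g$ has the nearer coordinate. The risk is at most a constant times
$$
\min\{\|q\|_2^2,\ \mathbb E\|\widetilde g-q\|_2^2\}+1/m .
$$
Minimizing over $g$ and using $1\le L\le ns^2$ gives (2). ∎

### Proof of Lemma 6

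Put $w=u+\zeta/\Gamma$. Since $\zeta/\Gamma\sim N(0,\sigma^2I_d)$, Gaussian conditioning gives
$$
\nu u\mid w\ \sim\ N(w,\nu\sigma^2I_d).
$$
For planted phases, $\phi_i=\Gamma w^\top X_i\bmod1$. For null phases, the $\phi_i$ are independent uniform variables, independent of $(u,\zeta,\mathbf X)$. In both cases, $u$ is independent of $(T,W)$ given $(w,\mathbf X)$.

Given $(w,\mathbf X,T,W)$, the vector $Y-W$ is therefore Gaussian with mean $\mathbf Xw$ and covariance
$$
\nu\sigma^2\mathbf X\mathbf X^\top+\big(\tfrac12I_n-\nu\sigma^2\mathbf X\mathbf X^\top\big)=\tfrac12I_n .
$$
Up to the event $\|\mathbf X\|>3\sqrt n$, the observations are thus i.i.d. given $w$, with
$$
Y_i=w^\top X_i+A\cos(2\pi\phi_i)+N(0,1).
$$
With probability $1-o(1)$ we have $\|w\|\in[0.9,1.1]$. We condition the prior on this event.

*Planted phases.* Here $\beta=0$, and the link is
$$
f(t)=\|w\|t+A\cos(2\pi\Gamma\|w\|t).
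$$
The angular frequency is at most $7\Gamma$. By the choice of $A$, the derivatives of the cosine term of orders at most $\alpha$ are bounded by $1/4$, and its Hölder constant is at most $1/2$. Hence $f\in\mathcal F_\alpha$. The treatment regression is bounded by $\rho\le a/2$, so $\operatorname{Var}(T\mid X)\ge3/4$.

*Null phases.* Here $T$ is a uniform sign independent of $X$, and
$$
\mathbb E[\cos(2\pi\phi)\mid X,T]=\int_0^1\cos(2\pi\phi)\{1+\rho T\cos(2\pi\phi)\}\,d\phi=\rho T/2 .
$$
Thus $\beta=A\rho/2$, the link is $f(t)=\|w\|t$, and the treatment regression is zero. The conditional noise variance is at most $1+A^2\le2$. ∎

### Proof of Lemma 7

Under both laws, the simulated data are the same randomized function of $(u,\mathbf X,T,W)$. It suffices to compare the laws of $(\mathbf X,T,W)$ for each fixed $u$.

Let $P_\phi$ be the law of $(T_i,W_i)$ given $\phi_i=\phi$, and put $\bar P=\int_0^1P_\phi\,d\phi$. Define the periodic function
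$$
H(\phi,\phi')=\int\Big(\frac{dP_\phi}{d\bar P}-1\Big)\Big(\frac{dP_{\phi'}}{d\bar P}-1\Big)d\bar P .
$$
It integrates to zero on the torus. By the Cauchy–Schwarz inequality and convexity of $\chi^2$,
$$
|H|\le\max_{\phi,\phi'}\chi^2(P_\phi\|P_{\phi'})\le C(\rho^2+A^2).
$$
Let $\zeta'$ be an independent copy of $\zeta$. The divergence of the planted law from the null law satisfies
$$
1+\chi^2=\mathbb E_{\zeta,\zeta'}\Big[1+\mathbb E_XH\big((\zeta+\Gamma u)^\top X,\ (\zeta'+\Gamma u)^\top X\big)\Big]^n .
$$

The two arguments of $H$ are jointly Gaussian. Their covariance matrix dominates the Gram matrix of the projections of $\zeta$ and $\zeta'$ onto $u^\perp$. By the standard bound on the least singular value of a $(d-1)\times2$ Gaussian matrix, this Gram matrix is at least $\ell^2I_2$, except with probability $e^{-d/32}$.

On that event, reduce the two arguments modulo one. By its Fourier series, their joint density differs from one by at most
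$$
\sum_{k\in\mathbb Z^2\setminus\{0\}}e^{-2\pi^2\ell^2\|k\|^2}\le e^{-\ell}.
$$
It follows that
$$
1+\chi^2\le(1+Ce^{-\ell})^n+\exp\{Cn(\rho^2+A^2)-d/32\}.
$$
We have $n\rho^2\le c_2^2d$. Since $\alpha\ge1$, we also have $nA^2\lesssim d/\ell^2$. For small $c_2$ the right side tends to one. ∎

### Proof of Lemma 8

Condition on the folds used before the current step. Write
$$
Y_i-bT_i=\varepsilon_{Y,i}+r_i,\qquad r_i=\mu(X_i)-eT_i .
$$
Put $y_{ij}=X_i-X_j$ and $N_{ij}=\mathbf 1\{|u_0^\top y_{ij}|\le h\}$. With probability tending to one,
$$
\max_{i,k}\big\{|(u_k-w)^\top X_i|+|e|(1+|c_T^\top X_i|)\big\}\le n^{-\gamma/2}h,\qquad \max_i\sum_jN_{ij}\lesssim mh .
$$
The first bound holds because its left side is $\prec\delta$. The second is a binomial tail bound, as $mh\gtrsim\sqrt n$.

On this event, $|\widehat K(y_{ij})|\lesssim N_{ij}/h$. Also $|r_i-r_j|\lesssim h$ whenever $|u_0^\top y_{ij}|\le2h$.

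We use one identity twice. For any array with $|c_{ij}|\lesssim N_{ij}/h$, and any scalars or vectors $\xi_i$,
$$
\frac1{m^2}\sum_{i,j}g_ic_{ij}(\xi_i-\xi_j)=\frac1m\sum_iV_i\xi_i,\qquad V_i=\frac1m\sum_j(g_ic_{ij}-g_jc_{ji}).\tag{9}
$$
The symmetric matrix $(N_{ij}/(mh))$ has bounded row sums and hence bounded spectral norm. Therefore $\|V\|_m\lesssim\|g\|_m$.

*Step 1: outcome noise.* Apply (9) with $c_{ij}=\widehat K(y_{ij})$ and $\xi_i=\varepsilon_{Y,i}$. The vector $V$ is determined by the other folds and by $(X_i,T_i)_{i\le m}$. This part of $S$ is therefore $O_P(n^{-1/2})$.

*Step 2: noise in the index.* In the rest of $S$, replace $u_1,\dots,u_L$ by their mean $w_b$, one at a time. Replacing $u_k$ in the term of order $l$ changes the sum by
$$
(u_k-w_b)^\top\,\frac1{m^2}\sum_{i,j}g_ic_{ij}(X_i-X_j).
$$
Here $c_{ij}$ is the product of $K_h^{(l)}(u_0^\top y_{ij})/l!$, the difference $r_i-r_j$, and $l-1$ factors of size $O(h)$. Hence
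$$
|c_{ij}|\lesssim h^{-l-1}\cdot h\cdot h^{l-1}N_{ij}=N_{ij}/h .
$$
By (9), the double sum is a vector of norm at most $\|\mathbf X\|\,\|V\|_m/\sqrt m=O_P(1)$, where $\mathbf X$ is the design matrix of the fold. This vector is independent of $u_k$, whose covariance is at most $CI_d/n$. Each of the boundedly many replacements thus costs $O_P(n^{-1/2})$.

*Step 3: Taylor remainder.* After the replacements, $\widehat K(y_{ij})$ has become the Taylor polynomial of degree $L$ for $K_h(w_b^\top y_{ij})$. The remainder is $O(h^{-1}n^{-\gamma(L+1)/2})$, and it vanishes unless $|u_0^\top y_{ij}|\le2h$. It is multiplied by $r_i-r_j=O(h)$, so its contribution is $O_P(n^{-1/2})$. We have shown that
$$
S=\frac1m\sum_ig_i\cdot\frac1m\sum_jK_h(w_b^\top y_{ij})(r_i-r_j)+O_P(n^{-1/2}).
$$

*Step 4: the inner average.* Since $|e|\le h$, each summand of the inner average is at most $C(1+|c_T^\top y_{ij}|)$ in absolute value. Given observation $i$, the summands with $j\ne i$ are independent. The vector of inner averages is therefore within $O_P(n^{-1/2})$, in $\|\cdot\|_m$, of $(M(X_i,T_i))_i$, where
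$$
M(x,t)=\mathbb E\big[K_h(z-Z')\{\mu(x)-et-\mu(X')+eT'\}\big].
$$
Here $(X',T')$ is an independent observation and $Z'=w_b^\top X'$. By the Cauchy–Schwarz inequality, $S=\langle g,M\rangle_m+O_P(n^{-1/2})$.

Now $\mu(x)=f(z+e\,c_T^\top x)$. Adding and subtracting $f(z)-f(Z')$ inside the braces gives
$$
M=-etp_h(z)+D_0+D_1,\qquad \psi(z)=\mathbb E\big[K_h(z-Z')\{eT'-\mu(X')+f(Z')\}\big].
$$
The expression in braces in $\psi$ is at most $C|e|(1+|c_T^\top X'|)$ in absolute value. The function $p(z')\,\mathbb E[1+|c_T^\top X'|\mid Z'=z']$ is bounded. Since $\int|K_h|\lesssim1$ and $\int|K_h'|\lesssim1/h$, the two bounds on $\psi$ follow.

Finally,
$$
D_0=\int K_h(z-z')\{f(z)-f(z')\}p(z')\,dz' .
$$
On $|z'-z|\le1$, the function $z'\mapsto\{f(z)-f(z')\}p(z')$ is $\alpha$-Hölder, with a norm bounded uniformly in $z$. It vanishes at $z'=z$. The moment conditions on $K$ give $|D_0|\lesssim h^\alpha$. ∎
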